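# On What Local Search Can Reach in Probabilistic Generating Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic generating circuit (PGC) with negative weights encodes a distribution only if exponentially many coefficients are nonnegative. It has been proposed to learn such circuits by local search that starts from nonnegative weights and rejects infeasible moves. We ask whether this search can reach every distribution that the circuit can express. When the variables enter through learnable affine leaves, we show that the constraints on all but the maximal monomials can be dropped without changing the homotopy type of the search space. For decomposable circuits and scope-disjoint determinants of degree $n$ in $n$ variables, a single constraint remains. We count the connected components exactly and prove that each contains every expressible distribution of full support. Both assumptions are needed: without affine leaves, or with degree $n-1$, it is PSPACE-hard to decide whether a given distribution is reachable. For general decomposable circuits, even the best reachable likelihood of three observations is PSPACE-hard to approximate.

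## 1 INTRODUCTION

Subtraction can make a tractable probabilistic model exponentially more succinct. *Probabilistic generating circuits* (PGCs) exploit this by computing the generating polynomial of a distribution with arbitrary real weights [Zhang et al., 2021, Agarwal and Bläser, 2024, Broadrick et al., 2024]. The price is that a choice of weights need not define a distribution. One response is to force nonnegativity by design, for example by squaring the circuit [Loconte et al., 2024]. Another is to keep the whole model and search among its feasible weights.

Harviainen et al. [2023] took the second route. They gave fast inference algorithms for decomposable PGCs and for determinants of scope-disjoint matrices, and they proved that recognizing feasible weights is NP-hard. For circuits small enough to be checked, they proposed to start from nonnegative weights, make local moves, and reject the infeasible ones. They left the connectivity of the feasible region open.

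Connectivity can fail for a harmless reason. In the circuit $(a+bz_1)(a'+b'z_2)$, the positive weights are separated from the negative ones, yet both encode the same distributions. A learner cares about a different question, which appears not to have been studied: *which distributions can the search reach, and which of the $2^n$ constraints can stand in its way?*

The first half of this paper gives a positive answer for circuits whose variables enter through learnable leaves $a+bz_i$. We show that only the constraints on maximal monomials affect the homotopy type of the search space. If the circuit has degree $n$, the only such monomial is $z_1\cdots z_n$. Thus the highest-degree coefficient, which Harviainen et al. used to speed up inference, also governs the topology of learning. For both of their circuit classes we determine the number of connected components and show that all components encode the same distributions.

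The second half shows that this answer is sharp. If either assumption is dropped, then deciding whether a distribution is reachable is PSPACE-hard. We also construct decomposable circuits in which the search loses an exponential factor in likelihood, and others in which it needs exponentially many straight moves.

The closest earlier result we know is that the marginal kernels of determinantal point processes form a star-shaped set [Poinas, 2024]. Our proof uses a positivity-preserving flow, an idea familiar from hyperbolic and Lorentzian polynomials and from total positivity [Nuij, 1968, Brändén, 2021, Galashin et al., 2022]. Here the flow must act on the weights of a prescribed circuit. Nurisso et al. [2026] relate the architecture of a ReLU network to the connectivity of a different constraint set. PSPACE-hardness of continuous reachability goes back to motion planning [Reif, 1979]. The difficulty specific to PGCs is that every weight is learnable and every positive weight vector is feasible, so a reduction cannot hard-wire a subtraction.

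## 2 PRELIMINARIES

We use the circuit classes of Harviainen et al. [2023] and write $[n]=\{1,\dots,n\}$.

### 2.1 STRUCTURES

A PGC is a directed acyclic graph with one sink. Its sources are indeterminates $z_1,\dots,z_n$ and constants. Every other node is a product or a weighted sum of two inputs. The *size* $m$ is the number of edges, and the *scope* of a node is the set of indeterminates from which it can be reached. The scope of the sink contains all $n\ge1$ indeterminates. We take all constants to be $1$ and all sum nodes to have nonempty scope, since other scalars can be absorbed into the weights or the normalization.

A *decomposable structure* is a PGC in which the inputs of each product node have disjoint scopes and all weights are free real parameters. A *leaf* is a sum node with inputs $1$ and $z_i$; it computes $a+bz_i$. The structure has *affine leaves* if indeterminates feed only into leaves. An indeterminate may have one leaf or many.

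A *determinantal structure* is the determinant of a square matrix $P$ in which each entry is either fixed to zero or has the form

$$p_{ij0}+\sum_{k\in S_{ij}}p_{ijk}z_k$$

with all coefficients free. The matrix must be *scope-disjoint*: the occurrences of each indeterminate lie in a single row or a single column.

In both cases a parameter vector $\theta$ yields a multilinear polynomial

$$g_\theta(z)=\sum_{S\subseteq[n]}c_S(\theta)\,z^S,\qquad z^S=\prod_{i\in S}z_i .$$

The *support* $\mathcal K$ of the structure consists of the sets $S$ for which $c_S$ is not the zero polynomial in $\theta$. The *degree* of the structure is the largest size of a set in $\mathcal K$. We identify a set with its monomial and with the corresponding binary assignment.

### 2.2 REACHABILITY

We call $\theta$ *feasible* if the numbers $c_S(\theta)$ are nonnegative and not all zero. It then *expresses* the distribution $p_\theta(S)=c_S(\theta)/g_\theta(1,\dots,1)$. The *search space* is the open set

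$$\Omega=\{\theta: c_S(\theta)>0\text{ for all }S\in\mathcal K\}.$$

The feasible vectors outside $\Omega$ form a set of measure zero, and each gives probability zero to some assignment in the support.

In a decomposable structure, each $c_S$ has nonnegative coefficients as a polynomial in $\theta$. Hence $\Omega$ contains all positive weight vectors. Let $\Omega_0$ be the connected component that contains them.

**Definition 1.** A distribution is *reachable* in a decomposable structure if it equals $p_\theta$ for some $\theta\in\Omega_0$.

Components of an open set are path-connected, so this definition models local search with arbitrarily small steps.

## 3 REACHING EVERY DISTRIBUTION

We first remove all but the maximal constraints and then analyze the one that remains at degree $n$.

### 3.1 ONLY MAXIMAL MONOMIALS MATTER

In this subsection the structure is either decomposable with affine leaves or determinantal. Define

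$$\Omega^{\mathrm{top}}=\{\theta: c_S(\theta)>0\text{ for all inclusion-maximal }S\in\mathcal K\}.$$

For a structure of degree $n$ and a number $K>1$, let $\Omega(K)$ be the set of $\theta$ for which all $2^n$ coefficients are positive and the largest is less than $K$ times the smallest. This set lets us control how close a path comes to infeasibility.

For $\lambda\ge1$, consider the substitution $z_i\mapsto\lambda z_i+\lambda-1$ for all $i$. The parameters can absorb it. In each leaf, replace $(a,b)$ by $(a+(\lambda-1)b,\ \lambda b)$. In each matrix entry, add $(\lambda-1)\sum_kp_{ijk}$ to the constant term and multiply the other coefficients by $\lambda$.

Call the result the *dilation* $\theta^\lambda$. It is linear in $\theta$ and affine in $\lambda$, and $\theta^1=\theta$. Expanding the substitution gives

$$c_S(\theta^\lambda)=\lambda^{|S|}\sum_{T\supseteq S}(\lambda-1)^{|T\setminus S|}\,c_T(\theta).\tag{1}$$

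**Lemma 1.** *Dilations map each of $\Omega$ and $\Omega^{\mathrm{top}}$ into itself. There is a continuous function $\Lambda:\Omega^{\mathrm{top}}\to[1,\infty)$ such that $\theta^\lambda\in\Omega$ whenever $\lambda\ge\Lambda(\theta)$. If the degree is $n$, the same statements hold with $\Omega(K)$ in place of $\Omega$.*

*Proof.* For maximal $S$, Eq. (1) reads $c_S(\theta^\lambda)=\lambda^{|S|}c_S(\theta)$. For $\theta\in\Omega$ and $S\in\mathcal K$, all terms of Eq. (1) are nonnegative and the term $T=S$ is positive. This proves the first claim.

For $\theta\in\Omega^{\mathrm{top}}$, let $\gamma>0$ be the least coefficient of a maximal set, and let $M=\sum_T|c_T(\theta)|$. Put $\Lambda(\theta)=2+M/\gamma$. Fix $S\in\mathcal K$, and let $j$ be the largest value of $|T\setminus S|$ over $T\in\mathcal K$ with $T\supseteq S$. Every $T$ attaining $j$ is maximal. For $\lambda\ge\Lambda(\theta)$, the sum in Eq. (1) is therefore at least

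$$(\lambda-1)^j\gamma-(\lambda-1)^{j-1}M>0.$$

Now let the degree be $n$, so that $\gamma=c_{[n]}(\theta)$. We have

$$\sum_{T\supseteq S}(\lambda-1)^{|T\setminus S|}=\lambda^{n-|S|}.$$

Thus $\lambda^{-n}c_S(\theta^\lambda)$ is a convex combination of the numbers $c_T(\theta)$, and so dilations map $\Omega(K)$ into itself. The combination gives $T=[n]$ the weight $(1-1/\lambda)^{n-|S|}\ge1-n/\lambda$. Hence

$$\bigl|\lambda^{-n}c_S(\theta^\lambda)-\gamma\bigr|\le 2nM/\lambda .$$

Once the right-hand side is below $\gamma(K-1)/(K+1)$, we have $\theta^\lambda\in\Omega(K)$. It suffices to take $\Lambda(\theta)=3nM(K+1)/(\gamma(K-1))$. □

**Theorem 2.** *The inclusion $\Omega\subseteq\Omega^{\mathrm{top}}$ is a homotopy equivalence. In particular, each component of $\Omega^{\mathrm{top}}$ contains exactly one component of $\Omega$. If the degree is $n$, the same holds for every $\Omega(K)$.*

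*Proof.* For $t\in[0,1]$, let $H_t(\theta)=\theta^{1-t+t\Lambda(\theta)}$. Then $H_0$ is the identity. By Lemma 1, each $H_t$ maps both sets into themselves, and $H_1$ maps the larger into the smaller. So $H_1$ is a homotopy inverse of the inclusion. □

### 3.2 DECOMPOSABLE CIRCUITS

We use the recursion behind the linear-time inference algorithm of Harviainen et al. [2023]. Assign a degree to each node: $0$ to a constant, $1$ to an indeterminate, the sum of the input degrees to a product node, and their maximum to a sum node. An input of a sum node is *leading* if it attains the maximum.

Define polynomials $\ell_v(\theta)$ as follows. At a source, $\ell_v=1$. At a product node, $\ell_v$ is the product of the values at its inputs. At a sum node with weights $w_{uv}$,

$$\ell_v=\sum_{u\text{ leading}}w_{uv}\,\ell_u .$$

If the structure has degree $n$, then $\ell_{\mathrm{sink}}=c_{[n]}$.

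**Definition 2.** The set $D(v)$ of *unavoidable* sum nodes is empty at a source. At a product node it is the union of the sets at the inputs. At a sum node it is

$$D(v)=\{v\}\cup\bigcap_{u\text{ leading}}D(u).$$

We also need a signed version of the usual rescaling of sum nodes [Peharz et al., 2015]. Choose a sign $\epsilon_v\in\{-1,1\}$ for each sum node. Give each source the sign $1$ and each product node the product of the signs of its inputs. Replacing every $w_{uv}$ by $\epsilon_u\epsilon_vw_{uv}$ multiplies the polynomial at each node $v$, and also $\ell_v$, by $\epsilon_v$.

We call this map a *sign change*. If $\epsilon_{\mathrm{sink}}=1$, it leaves $g_\theta$ unchanged, and we call it a *symmetry*.

**Theorem 3.** *Consider a decomposable structure of size $m$ with affine leaves and degree $n$. Let $\kappa=|D(\mathrm{sink})|$.*

1. *The search space has exactly $2^{\kappa-1}$ components, and the symmetries permute them transitively. Hence every expressible distribution of full support is reachable.*
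2. *Any positive weight vector can be joined to a vector expressing such a distribution by at most $m+3$ line segments in $\Omega$. If the ratio of the largest to the smallest probability is below $K$ at both ends, it can be kept below $K$ throughout.*

*Proof.* We first factor $\ell_v$. For each sum node, define recursively

$$\pi_v=\sum_{u\text{ leading}}w_{uv}\prod_{x\in D(u)\setminus D(v)}\pi_x .\tag{2}$$

The sets $D$ at the inputs of a product node are disjoint, because the scopes are disjoint and sum nodes have nonempty scopes. By induction, every node satisfies

$$\ell_v=\prod_{x\in D(v)}\pi_x .\tag{3}$$

A *cell* is a set on which every $\pi_v$ has a prescribed nonzero sign. By Eq. (3), we may equivalently prescribe the sign of $\ell_v$ at every sum node. The sign changes therefore permute the cells transitively. No $\ell_v$ vanishes identically, so the union of the cells is dense. Let $Z$ be the cell where all signs are positive.

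*Cells are connected.* Take $\theta\in Z$ and a positive vector $\theta^+$. Process the sum nodes in reverse topological order, beginning at the sink. At a node $v$, move its two weights linearly to their values in $\theta^+$. The value $\ell_v$ is positive at both ends of this move and hence throughout. The only other values affected lie downstream of $v$, where all weights are already positive, so they stay positive too. This joins $\theta$ to $\theta^+$ by at most $m$ segments in $Z$. The other cells are images of $Z$.

*Counting components.* By Theorem 2 we may work with $\Omega^{\mathrm{top}}$, which is the set where

$$\prod_{x\in D(\mathrm{sink})}\pi_x>0 .$$

The signs of these $\kappa\ge1$ factors are constant on each component, and all $2^{\kappa-1}$ patterns with a positive product occur. Every component meets a cell. It remains to connect any two cells in $\Omega^{\mathrm{top}}$ that differ only in the sign of one $\pi_v$ with $v\notin D(\mathrm{sink})$.

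We choose weights in topological order so that $\pi_v=0$ and every other $\pi_x$ has its prescribed sign. This is possible if Eq. (2) is, at each step, a nonzero linear form in the weights of the current node. With one leading input, its coefficient is $1$. With two leading inputs, the two products range over disjoint sets. At most one of them contains $\pi_v$, and the other is nonzero.

A small ball around the resulting point lies in $\Omega^{\mathrm{top}}$. It meets both cells, since perturbing the weights of $v$ gives $\pi_v$ either sign. This proves the count.

*Transitivity and paths.* Let $\theta\in\Omega$. Choose a point $\theta'$ in a cell, so close that the segment between the two lies in $\Omega$. Apply to both the sign change $\epsilon_v=\operatorname{sgn}\ell_v(\theta')$. It is a symmetry, because $\ell_{\mathrm{sink}}(\theta')>0$, and it moves $\theta'$ into $Z$. The image $\bar\theta$ of $\theta$ is thus joined to $\theta^+$ by at most $m+1$ segments in $\Omega^{\mathrm{top}}$.

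Dilate this path by a number $\lambda$ that is at least the maximum of $\Lambda$ on it. Join the new endpoints to $\bar\theta$ and $\theta^+$ along their dilations, which adds two segments. By Lemma 1, the whole path lies in $\Omega$, so $\bar\theta\in\Omega_0$. If both ends lie in $\Omega(K)$, the same argument keeps the path in $\Omega(K)$. □

For example, a product of $n$ leaves has $\kappa=n$. A weighted sum of two or more such products with separate leaves has $\kappa=1$, so its search space is connected.

Call a structure *smooth* if the two inputs of every sum node other than a leaf have the same scope.

**Corollary 4.** *Consider a structure as in Theorem 3 and any data set.*

1. *Suppose the prior has a density that is unchanged when any weight is negated, and the posterior on the feasible vectors is well defined. Then conditioning on $\Omega_0$ does not change the posterior law of $p_\theta$.*
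2. *If the structure is smooth, the likelihood has the same supremum over $\Omega_0$ as over all feasible vectors.*

*Proof.* The posterior is concentrated on $\Omega$. Symmetries preserve both the posterior and $p_\theta$, so all components induce the same law.

In a smooth structure, $g_\theta$ is a linear combination of products that contain exactly one leaf for each indeterminate. Replace $(a,b)$ by $(a+\varepsilon b,\ b+\varepsilon a)$ in all leaves, with $\varepsilon>0$. This multiplies the coefficient vector by the $n$th Kronecker power of a positive matrix, and so it moves every feasible vector into $\Omega$. Let $\varepsilon\to0$ and apply Theorem 3. □

**Remark 1.** *Recognizing feasible weights remains NP-hard for the structures of Theorem 3. The circuits in the reduction of Harviainen et al. have degree $n$, and each $z_i$ can be replaced by a leaf $0+1\cdot z_i$.*

### 3.3 DETERMINANTAL FORMS

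Consider a determinantal structure of degree $n$. As in Algorithm 2 of Harviainen et al. [2023], its highest coefficient is a single determinant. To see this, let each $z_k$ *own* one row or column that contains all its occurrences. A term contributing to $c_{[n]}$ must take $z_k$ from the line that $z_k$ owns, so no line has two owners.

Define a matrix $R$ as follows:

- If neither row $i$ nor column $j$ is owned, $r_{ij}$ is the constant term of the entry of $P$.
- If exactly one of them is owned, by $z_k$, then $r_{ij}$ is the coefficient of $z_k$ in that entry.
- If both are owned, $r_{ij}=0$.

Then $c_{[n]}=\det R$, and the entries of $R$ are zeros or distinct free parameters.

Since $\det R$ is not identically zero, we may assume that the diagonal of $R$ is free. Indeed, we can permute the columns of $P$ and, if needed, negate a row to restore the sign. Let $G$ be the directed graph with an arc $i\to j$ for each free off-diagonal entry $r_{ij}$.

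**Theorem 5.** *If $G$ has $\kappa$ strongly connected components, then $\Omega$ has exactly $2^{\kappa-1}$ components. They are permuted transitively by negating an even number of rows of $P$. Hence each contains a parameter vector for every expressible distribution of full support.*

*Proof.* By Theorem 2 it suffices to study the set where $\det R>0$. The determinant factors into $\kappa$ block determinants, whose signs are constant on each component. Diagonal matrices with entries $\pm1$ realize all $2^{\kappa-1}$ patterns with a positive product.

We claim that every $R$ is connected to such a matrix. The expansion of $\det R$ along the first row has a positive term. Shrink all other entries of that row linearly to zero; the determinant stays positive. Repeating this for each row leaves a matrix supported on one permutation $\sigma$.

Let $V$ be a nontrivial cycle of $\sigma$. If we also allow nonzero diagonal entries on $V$, this block contributes the factor

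$$\prod_{i\in V}r_{ii}+(-1)^{|V|-1}\prod_{i\in V}r_{i,\sigma(i)} .$$

Grow the diagonal entries from zero, with any signs that make the two terms agree in sign. Then shrink the cycle entries to zero. Treating all cycles in this way and rescaling proves the claim.

For any directed cycle of $G$, we can run the last operation backward and then forward with different signs. This negates any two diagonal entries on the cycle. Each arc within a strongly connected component lies on a cycle, so we can negate any even number of entries within that component. Thus diagonal sign matrices with the same block signs are connected, which proves the count.

Finally, any two diagonal sign matrices of determinant $1$ differ by negating an even number of rows. Doing so in $P$ preserves $\det P$. □

## 4 HARDNESS OF REACHABILITY

We now show that general decomposable structures behave very differently. The *solution graph* of a CNF formula joins two satisfying assignments if they differ in one variable. Gopalan et al. [2009] proved that deciding whether two given solutions of a 3-CNF formula are connected is PSPACE-complete. They also constructed 3-CNF formulas on $N$ variables with two connected solutions at distance $2^{\Omega(N)}$.

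### 4.1 A SYSTEM OF SIGN CONDITIONS

Fix a 3-CNF formula and two solutions $\alpha$ and $\beta$. Delete tautological clauses. Add a new variable, false in both solutions, together with a unit clause that forces it to be false. Let $N$ be the resulting number of variables.

We use real *left* variables $\xi_1,\dots,\xi_N,u_0,u_1,u_2$ and *right* variables $v_+,v_-$. For a literal $L$ on the $i$th Boolean variable, put $[L]=\xi_iv_+$ if $L$ is positive and $[L]=\xi_iv_-$ if it is negative. When $v_+>0>v_-$, the inequality $[L]>0$ says that the sign of $\xi_i$ makes $L$ true.

A *condition* is a set of products of a left and a right variable. It holds if at least one of the products is positive. We impose the following conditions:

1. $J_0=\{u_0v_+\}$, and $J_i=\{u_0v_+,\,u_iv_+\}$ for $i=1,2$;
2. $\{u_1v_+\}\cup\{[L]:L\in\Gamma\}$ for each clause $\Gamma$;
3. $\{u_1v_+,\,u_1v_-,\,[L]\}$ for each literal $L$ true under $\alpha$;
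4. $\{u_2v_+,\,u_1v_-\}$, and $\{u_2v_+,\,[L]\}$ for each literal $L$ true under $\beta$.

Informally, the formula is enforced while $u_1\le0$. The search must enter this phase at $\alpha$, and it can then make $u_2$ negative only at $\beta$. The conditions $J_1$ and $J_2$ are redundant here, but they will make the signs of $u_1$ and $u_2$ visible in the distribution.

Let $X$ be the open set where all conditions hold, and let $X_0$ be the component containing the positive vectors. Encode truth values by $\pm1$. The *goal* is the point with

$$\xi=\beta,\qquad u_0=v_+=1,\qquad u_1=u_2=v_-=-1 .$$

It always belongs to $X$.

**Lemma 6.** *If $\alpha$ and $\beta$ are connected, then the goal lies in $X_0$. Conversely, if a path in $X$ leads from a positive vector to a point with $u_1,u_2<0$, then $\alpha$ and $\beta$ are connected. If this path has $r$ line segments, their distance is at most $rN(2N+1)$.*

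*Proof.* Start from the all-ones vector. While $u_0=u_1=u_2=v_+=1$, all conditions hold, so we can move to $\xi=\alpha$ and $v_-=-1$. Lower $u_1$ to $-1$; the literals keep groups 2 and 3 satisfied. From now on, $u_1v_->0$ satisfies group 3.

Move $\xi$ to $\beta$ along edges of the solution graph. On each edge, every clause has a true literal whose variable does not change, so group 2 holds. Finally, lower $u_2$ to $-1$.

For the converse, $J_0$ keeps $u_0$ and $v_+$ positive along the path. At the end, group 4 forces $v_-<0$ and $\operatorname{sgn}\xi=\beta$. Consider the part of the path that begins at the last time when $u_1=0$. On this part, the condition for the added unit clause keeps $v_-$ nonzero, hence negative. At its start, group 3 forces $\operatorname{sgn}\xi=\alpha$.

At each time in this part, group 2 implies that all assignments agreeing with the nonzero signs of $\xi$ are solutions. They form a subcube. The subcube at any time contains the subcubes at all sufficiently close times. Its component in the solution graph is therefore locally constant, and so constant.

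Along one segment, the sign vector is constant on each of at most $2N+1$ consecutive intervals or points. Consecutive subcubes intersect, and each has diameter at most $N$. This gives the bound on the distance. □

### 4.2 THE BEST REACHABLE LIKELIHOOD

To express a condition, we let its products contribute to one common monomial. Each product also gets a private monomial, which prevents its weight from changing sign.

**Theorem 7.** *Given a decomposable structure of degree $3$ and three observations whose likelihood has supremum $1/27$ over $\Omega$, it is PSPACE-hard to decide whether the supremum over $\Omega_0$ is $1/27$ or at most $1/108$.*

*Proof.* We use indeterminates $x$ and $y$, an indeterminate $x_u$ for each left variable, $y_v$ for each right variable, and $z_J$ for each condition. Introduce the sum nodes

$$F_u=u\,x+u'x_u,\qquad G_v=v\,y+v'y_v ,$$

where the variables of Section 4.1 and their primed copies are the weights. The structure computes

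$$g=\sum_J\sum_{uv\in J}w_{J,uv}\,z_JF_uG_v+\sum_Q w_Q\,Q .$$

Here $Q$ ranges over the distinct *mixed* monomials $z_Jxy_v$ and $z_Jx_uy$ occurring in the first sum. The outer sum is a binary tree, and each $w$ denotes the product of the weights on the path from its summand to the sink. The structure is decomposable and has polynomial size.

Each mixed monomial has its own additive weight $w_Q$. The remaining coefficients are

$$c(z_Jx_uy_v)=w_{J,uv}\,u'v',\qquad c(z_Jxy)=\sum_{uv\in J}w_{J,uv}\,uv .\tag{4}$$

*Projecting paths.* By the first formula, none of $w_{J,uv}$, $u'$, $v'$ vanishes on $\Omega$. They are therefore positive on $\Omega_0$. By the second formula, all conditions then hold on $\Omega_0$. So $\Omega_0$ projects into $X_0$.

*Lifting paths.* Fix the inner weights of the outer sum to $1$, so that the numbers $w$ become coordinates. Within this affine subspace, let $\Omega^+$ be the open part of $\Omega$ where all $w_{J,uv}$, $u'$, $v'$ are positive. Its projection to $X$ is an open map.

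Over a point of $X$, the admissible $u'$, $v'$ and $w_{J,uv}$ form a nonempty convex set. Each $w_Q$ only has to exceed a continuous function of them. The fibers are thus nonempty and connected, which implies that the preimage of $X_0$ in $\Omega^+$ is connected. It contains the all-ones vector and hence lies in $\Omega_0$.

*The observations.* For $i=0,1,2$, let

$$A_i=z_{J_i}xy,\qquad B_i=z_{J_i}x_{u_0}y_{v_+}.$$

We observe $A_0$, $B_1$ and $B_2$. Their likelihood is at most $1/27$ under any distribution. By Eq. (4), for $i=1,2$,

$$\frac{p_\theta(A_i)\,p_\theta(B_0)}{p_\theta(A_0)\,p_\theta(B_i)}=1+\frac{w_{J_i,u_iv_+}\,u_i}{w_{J_i,u_0v_+}\,u_0}.\tag{5}$$

Suppose $\alpha$ and $\beta$ are not connected. By Lemma 6, every point of $\Omega_0$ has $u_i\ge0$ for some $i\in\{1,2\}$, and then the ratio in Eq. (5) is at least $1$. Put $q=\sqrt{p_\theta(A_0)p_\theta(B_i)}$. The four assignments in Eq. (5) have total probability at least $4q$. The likelihood is therefore at most $q^2(1-4q)\le1/108$.

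Next consider the fiber of $\Omega^+$ over the goal. For a small $\varepsilon>0$, set $u_0'=\varepsilon$ and $u_1'=u_2'=\varepsilon^2$, and set the other primed weights to $1$. Put

$$w_{J_0,u_0v_+}=1,\qquad w_{J_i,u_0v_+}=\frac1\varepsilon,\qquad w_{J_i,u_iv_+}=\frac1\varepsilon-\varepsilon\quad(i=1,2).$$

The three observed monomials have coefficient $1$. The other coefficients in Eq. (4) for $J_0,J_1,J_2$ lie in $(0,\varepsilon]$. We bring all remaining coefficients into $(0,\varepsilon]$ by scaling down admissible weights for the other conditions and then choosing the $w_Q$.

As $\varepsilon\to0$, the likelihood tends to $1/27$. These points always lie in $\Omega$, and they lie in $\Omega_0$ when $\alpha$ and $\beta$ are connected. □

**Corollary 8.** *The following hold for decomposable structures of size $m$ with three observations.*

1. *For every fixed $\delta>0$, it is PSPACE-hard to approximate the supremum of the likelihood over $\Omega_0$ within a factor of $2^{m^{1-\delta}}$.*
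2. *This supremum can be smaller than the supremum over $\Omega$ by a factor of $2^{\Omega(m)}$.*
3. *Even when the two suprema agree, every polygonal path in $\Omega$ from positive weights to within a factor of $2$ of the optimum may need $2^{m^{\Omega(1)}}$ segments.*

*Proof.* Multiply $k$ independent copies of the structure on disjoint indeterminates, and concatenate the observations. No supported coefficient of a factor can vanish in the search space of the product. Its component $\Omega_0$ is thus the product of the components $\Omega_0$ of the factors, and the gap becomes $4^k$.

Taking $k$ polynomially large proves the first claim. Taking copies of one fixed disconnected instance proves the second. For the third, use a single copy built from solutions at distance $2^{\Omega(N)}$. A likelihood above $1/108$ requires $u_1,u_2<0$, so Lemma 6 applies. □

### 4.3 BOTH ASSUMPTIONS ARE NEEDED

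**Theorem 9.** *Given a decomposable structure and a rational $\theta^*\in\Omega$, it is PSPACE-hard to decide whether $p_{\theta^*}$ is reachable. This holds under either of the following restrictions:*

1. *the support contains all subsets of $[n]$, so the degree is $n$;*
2. *the structure has affine leaves and degree $n-1$.*

*Proof.* Take the structure $g$ of Theorem 7 and a rational point $\theta^*\in\Omega^+$ over the goal. If $\alpha$ and $\beta$ are connected, then $\theta^*\in\Omega_0$. Otherwise $p_{\theta^*}$ is not reachable: both of its ratios in Eq. (5) are below $1$, whereas every reachable distribution has a ratio of at least $1$.

For the first restriction, use $wg+w'h$, where $h$ has its own weights and its support is the complement of that of $g$. We build $h$ from the missing cubic monomials and the elementary symmetric polynomials of all degrees other than $3$. The usual recurrence computes these by a decomposable circuit of size $O(n^2)$.

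Extend $\theta^*$ by ones. A path for $g$ extends by keeping the new weights fixed. Conversely, along any path from positive weights, $w$ stays positive and the weights of $g$ stay in their own $\Omega_0$. The ratios in Eq. (5) are unchanged, so the preceding argument applies.

For the second restriction, rename the indeterminates of $g$ as $z_1,\dots,z_{n-1}$ and add a new one, $z_n$. With leaves $f_i=a_i+b_iz_i$, use

$$w\,f_n\,g(f_1,\dots,f_{n-1})+w'f_1\cdots f_{n-1}.$$

Since $n-1\ge4$, the degree is $n-1$. The maximal sets are $[n-1]$ and the sets $S\cup\{n\}$ with $S$ in the support of $g$. Their coefficients are

$$w'\prod_{i<n}b_i\qquad\text{and}\qquad w\,b_n\,c_S(\theta)\prod_{i\in S}b_i .$$

Hence the component of $\Omega^{\mathrm{top}}$ containing the positive vectors consists of the points where $w$, $w'$ and all $b_i$ are positive and the weights of $g$ lie in their own $\Omega_0$. If we add $n$ to each of the four assignments in Eq. (5), the new factors cancel from the ratio.

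Extend $\theta^*$ by ones and dilate it into $\Omega$. The number $M$ in Lemma 1 is at most the value of the circuit at $(1,\dots,1)$ with absolute weights, so a suitable $\lambda$ is computable in polynomial time. If $\alpha$ and $\beta$ are connected, the dilated point lies in $\Omega_0$ by Theorem 2. Otherwise its two ratios, both below $1$, show that its distribution is not reachable. □

## 5 CONCLUDING REMARKS

We asked which distributions remain within reach when a PGC is learned by small feasible moves from positive weights. For decomposable circuits with affine leaves and degree $n$, every expressible distribution of full support does. For scope-disjoint determinants of degree $n$, the same is true from any starting point in the search space. Without either assumption, reachability in decomposable circuits is PSPACE-hard.

For a decomposable circuit, both assumptions can be checked in linear time. They also apply directly to the compound circuits of Harviainen et al. [2023]. That scheme constrains each subcircuit separately, so the assumptions can be checked one subcircuit at a time.

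Our results concern continuous paths. A search with long steps may jump between components, and a connected search space may still have poor local optima or slow mixing. It remains open when the paths of Theorem 3 can be found efficiently without knowing the target. Another open case is that of non-decomposable circuits other than scope-disjoint determinants, where multilinearity imposes equations on the weights in addition to inequalities.
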